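# Graph Distance and the Privacy of Gossip Averaging with Local Memory: Tight Long-Horizon Bounds for Tori and Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gossip averaging with secure summation can protect non-adaptive inputs about as well as a central aggregator. Koskela and Kulkarni (2025) ask whether this extends to adaptive compositions. We answer the question for bounded updates that may depend on a node's own past states. We assume symmetric gossip weights bounded away from zero, fixed privacy parameters, and a number of rounds $T$ that is large relative to the network size.

On rings and tori of fixed dimension, the required noise scale is $\Theta(\sqrt T)$ at every distance from the protected node, as in local differential privacy. Non-adaptive inputs on a ring need only $O(\sqrt{T/\rho})$ at distance $\rho$. On bounded-degree expanders, distance does protect adaptive updates: noise of scale $\Theta(\sqrt{T/\rho})$ is necessary and sufficient.

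## 1 Introduction

In gossip averaging, each of $n$ nodes repeatedly adds an update and noise to its state and averages the result with its neighbors. A distant observer sees one node's updates mixed with the noise of many others. It is therefore natural to expect differential privacy (DP) guarantees that improve with distance.

**DP for Non-Adaptive Gossip.** Cyffers et al. (2022) formalize this expectation as pairwise network DP. Koskela and Kulkarni (2025) represent a node's view as a projected Gaussian mechanism. With secure summation, they observe squared sensitivities approaching the centralized value $T/n$, and they ask whether such bounds carry over to adaptive compositions. Their revised paper (Koskela and Kulkarni, 2026) proves the rate $T/n$ under a spectral condition.

**DP for Adaptive Gossip.** The matrix factorization analysis of Bellet et al. (2025) covers updates determined by the data and the released view. As Koskela and Kulkarni (2026) point out, this need not include updates evaluated at unobserved states. We study such updates. As in Appendix C of Koskela and Kulkarni (2025), a node may use its earlier states as well as its current one. In centralized training, Annamalai (2024) shows that a non-convex loss can cancel the benefit of hiding intermediate iterates. Here the information must also cross a network whose nodes all add noise much larger than their updates.

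**Our Approach.** We treat the protocol as a relay network. On a torus, a ball of nodes that know a bit can signal it jointly to a ball of twice the radius. The cost falls geometrically with the radius, so the total cost is independent of $n$. This borrows the idea of multistage cooperation from wireless networks (Sirkeci-Mergen et al., 2006; Özgür et al., 2007).

On expanders, we show that no such acceleration is possible. We adapt the relative entropy hierarchies of Lacker (2021) and Lacker et al. (2024) for interacting diffusions. The new difficulty is that gossip transports hidden noise much faster than the updates act, and the updates may be discontinuous functions of that noise. We handle this with a many-function version of Gebelein's (1941) inequality.

**Our Contributions.** For symmetric weights bounded away from zero, noise scale $\sigma=\sqrt T/\mu$ and large $T$, we prove the following.

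- On tori of fixed dimension, adaptive updates can reveal a private bit to all nodes with error $Ce^{-c\mu^2}$, uniformly in $n$ (Thm. 6). On rings, the adaptive and non-adaptive noise variances thus differ by a factor $\Omega(n)$.
- On large tori, if the update bound is a large enough constant multiple of the sensitivity, the exact local DP bound is attained to any prescribed accuracy (Thm. 7).
- On expanders, with updates bounded by one, the joint view of all nodes at distance at least $\rho$ has asymptotic relative entropy at most $C\mu^2e^{C\mu^2-c\rho}$ (Thm. 9). An attack succeeds once $\mu^2\ge C\rho$ (Thm. 8).

The attacks use local memory and specially designed updates. They limit what a general composition theorem can guarantee, and are not attacks on plain gradient descent.

## 2 Background

### 2.1 Differential Privacy

Distributions $P,P'$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and likewise with $P,P'$ exchanged. If a test separates them with both error probabilities at most $\eta$, this requires
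$$1-\delta\le 2e^\varepsilon\eta. \tag{2.1}$$
Conversely, $\mathrm{KL}(P\|P')\le2\delta^2$ implies $(0,\delta)$-indistinguishability by Pinsker's inequality. For $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, the smallest valid $\delta$ is
$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

### 2.2 Gossip Averaging and Network DP

Consider a connected graph on $[n]$ with closed neighborhoods $\bar N_k$. Throughout, $W$ is symmetric and doubly stochastic, with $W_{kl}\ge w>0$ for $l\in\bar N_k$ and $W_{kl}=0$ otherwise. Hence $|\bar N_k|\le1/w$ and $I+W\succeq2wI$. Nodes hold scalar states, and the protocol is
$$m_t=\theta_t+x_t+u_t,\qquad \theta_{t+1}=Wm_t,\qquad \theta_0=0,$$
for $0\le t<T$, with independent $u_t\sim\mathcal N(0,\sigma^2I_n)$. Superscripts denote nodes. The datasets $D,D'$ differ only at node $j$, and $B_r$ is the ball of radius $r$ around $j$.

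**Definition 1.** *Let $R\ge1$. A family of $R$-bounded adaptive rules specifies each $x_t^k\in[-R,R]$ as a measurable function of the data of node $k$ and of $\theta_0^k,\dots,\theta_t^k$. On every history, the updates of node $j$ under $D$ and $D'$ differ by at most one.*

With secure summation, a node sees its own states and messages. Without it, the node sees all messages in its closed neighborhood. Node $j$ is $(\varepsilon,\delta)$-DP from the point of view of a set of nodes if their joint views under $D$ and $D'$ are $(\varepsilon,\delta)$-indistinguishable. Our attacks use only the observer's states, and our guarantees hold without secure summation. All results therefore apply to both threat models.

We write $\mu=\sqrt T/\sigma$. Given all earlier messages, each round is a Gaussian mechanism of sensitivity one. Gaussian composition gives the local DP baseline.

**Lemma 2** (Dong et al., 2022)**.** *The transcript of all messages is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for every $\varepsilon\ge0$. The relative entropy between its two laws is at most $\mu^2/2$.*

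Limits $T\to\infty$ keep $W$, $R$ and $\mu$ fixed, and the meaning of "large $T$" may depend on them. Constants $c,C>0$ depend only on $w$ and on the parameters $\beta,\lambda$ below.

## 3 Privacy Analysis

The $d$-dimensional *torus* is $(\mathbb Z/N\mathbb Z)^d$, $N\ge3$, with weights $1/(2d+1)$ on closed neighborhoods. The *ring* is the case $d=1$. We call $W$ a *$\lambda$-expander* if $\|W-\mathbf 1\mathbf 1^\top/n\|\le\lambda$, where $0<\lambda<1$.

### 3.1 Non-Adaptive Compositions on Rings

We first record the protection that distance gives to fixed input streams.

**Proposition 3.** *On a ring with non-adaptive updates, the joint view of all nodes at distance at least $\rho\ge2$ from $j$ has the guarantee of a Gaussian mechanism with noise scale $\sigma$ and squared sensitivity at most $CT/\rho+O_\rho(1)$.*

### 3.2 Gossip Averaging as a Relay Network

The attacks run in *stages*. A stage has an amplitude $A\le R$, an even pulse length $p$ and a budget $\tau>0$. It consists of $M=\lfloor\tau\sigma^2/(A^2p)\rfloor$ blocks of $p$ rounds. Thus $T$ rounds accommodate stages of total budget $A^2\mu^2$.

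Each node $l$ has a fixed label $a(l)$, and it chooses $X_l\in[-1,1]$ at the start of the stage. Throughout block $b$ it plays $x_t^l=AX_l\omega_b^{a(l)}$, where the $\omega_b^a$ are fresh independent uniform public signs. Write $\theta_{(b)}$ for the state at the start of block $b$. From its own states, node $k$ computes
$$Y_k^a=\frac1{\sigma\sqrt{pM}}\sum_{b<M}\omega_b^a\big(\theta^k_{(b+1)}-\theta^k_{(b)}\big).$$
Let $P_p=\frac1p\sum_{t=1}^pW^t$.

**Lemma 4.** *As $T\to\infty$,*
$$Y_k^a=\sqrt\tau\sum_{l:\,a(l)=a}(P_p)_{kl}X_l+\xi_k^a+o_{\mathbb P}(1),$$
*where $\xi$ is independent of everything before the stage. The array $\xi$ converges in law to a centered Gaussian array whose parts with different labels are independent. The limiting variances are positive and at most*
$$\min\Big\{2,\ \frac4n+\frac6{w\sqrt p}\Big\}.$$

By averaging, the public randomness of an attack can be fixed without increasing the sum of its failure probabilities under $D$ and $D'$. The resulting rules are deterministic, as Definition 1 requires.

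### 3.3 Adaptive Compositions on Tori

Long pulses have little noise, and they reach as far as the random walk of $W$ travels. The following condition ensures that they retain a constant fraction of the signal.

**Definition 5.** *The matrix $W$ is $\beta$-diffusive at $j$ if $\sum_{l\in B_r}(P_{r^2})_{kl}\ge\beta>0$ for every $r\in\{2,4,8,\dots\}$ and every $k\in B_{2r}$.*

Every torus is $\beta$-diffusive with $\beta$ depending only on $d$. To see this, lift the walk to $\mathbb Z^d$. For $r\ge r_0(d)$, the central limit theorem bounds below the probability of being in $B_r$, uniformly over starting points in $B_{2r}$ and times in $[r^2/2,r^2]$. For smaller $r$, that probability at time $r^2$ is at least $w^{r^2}$.

**Theorem 6.** *Let $W$ be $\beta$-diffusive at $j$ and let $\mu>0$. For all large $T$ there are 1-bounded adaptive rules such that, under either dataset, all nodes identify the dataset correctly with probability at least $1-Ce^{-c\mu^2}$. Consequently, an $(\varepsilon,\delta)$-guarantee with $\delta\le1/2$ against any node $i\ne j$ requires $\varepsilon\ge c\mu^2-C$.*

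Local DP gives $\varepsilon\le\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$, so the order $\mu^2$ is tight. Under record-level adjacency, a node's total update can be larger than the contribution of one record. In that case even the constant-factor gap disappears.

**Theorem 7.** *Fix $d\ge1$, $\mu>0$, $\varepsilon\ge0$ and $\eta>0$. There are $R_0,n_0$, depending only on these parameters, with the following property. On every $d$-dimensional torus with $n\ge n_0$ and for all large $T$, there are $R_0$-bounded adaptive rules for which an $(\varepsilon,\delta)$-guarantee against any node $i\neq j$ requires*
$$\delta\ge\delta_\mu(\varepsilon)-\eta .$$

### 3.4 Adaptive Compositions on Expanders

On any graph, Lemma 4 and known codes for many-hop relaying give an attack whose cost is linear in the distance.

**Theorem 8.** *Let $i$ be at distance $\rho\ge1$ from $j$, let $0<\eta<1/2$, and suppose $\mu^2\ge C\rho\ln(1/\eta)$. For all large $T$ there are 1-bounded adaptive rules under which $i$ identifies the dataset with both error probabilities at most $\eta$.*

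On expanders, no rule does substantially better.

**Theorem 9.** *Let $W$ be a $\lambda$-expander. Let $V,V'$ be the laws, under $D$ and $D'$, of the joint view of all nodes at distance at least $\rho\ge1$ from $j$. Then*
$$\limsup_{T\to\infty}\ \sup\ \mathrm{KL}(V\|V')\le C\mu^2\exp\big(CR^2\mu^2-c\rho\big),$$
*where the supremum is over all $R$-bounded adaptive rules. The bound also holds if each update may depend on all earlier messages in the node's closed neighborhood.*

**Corollary 10.** *Fix $\varepsilon\ge0$, $\delta\in(0,1)$ and a node $i$ at distance $\rho\ge1$ from $j$. Let $\mu^*$ be the supremum of those $\mu$ for which, for all large $T$, all 1-bounded adaptive rules make $j$ $(\varepsilon,\delta)$-DP from the point of view of $i$. Then*
$$\mu^*=\begin{cases}\Theta(1)&\text{if $W$ is $\beta$-diffusive at $j$,}\\ \Theta(\sqrt\rho)&\text{if $W$ is a $\lambda$-expander.}\end{cases}$$
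*The constants depend only on $\varepsilon,\delta,w$ and on $\beta$ or $\lambda$.*

*Proof.* The upper bounds follow from (2.1) and Theorems 6 and 8. Lemma 2 gives $\mu^*=\Omega(1)$. For large $\rho$ on an expander, apply Theorem 9 with $\mu^2$ a small multiple of $\rho$, and then Pinsker's inequality. ∎

## 4 Conclusions and Outlook

The centralized rate of non-adaptive gossip does not extend to general adaptive updates with memory. Over long horizons, a torus saves only a constant factor in noise variance over local DP. A bounded-degree expander saves a factor proportional to the distance, and hence $\Theta(\log n)$ for its most distant pairs. Expanders therefore protect distant nodes better than rings do, although their distances are exponentially shorter.

We have not quantified how large $T$ must be. We also leave open which standard optimizers with local state can leak in this way, and how the privacy loss behaves on graphs between the two classes considered here.

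## A Proof of Proposition 3

Let the inputs differ by $\Delta_te_j$ with $|\Delta_t|\le1$, and put $r=\rho-2$. Take any vectors $h_t$ supported on $B_r$, with $h_{-1}=0$. Adding $h_t-Wh_{t-1}$ to the inputs changes the messages by $h_t$, which the observers do not see. It therefore suffices to choose $h$ so that
$$\sum_{t<T}\|\Delta_te_j-h_t+Wh_{t-1}\|^2\le CT/\rho+O_\rho(1). \tag{A.1}$$

For $|\zeta|=1$, let $\hat h(\zeta)$ minimize $\|e_j-(I-\zeta W)h\|$ over $h$ supported on $B_r$. The map $I-\zeta W$ is injective on these vectors, as an outermost nonzero entry shows. Thus $\hat h$ is smooth in $\zeta$.

The residual $g$ is symmetric about $j$ and supported on $B_{r+1}$. The normal equations give $(I-\bar\zeta W)g=0$ on $B_r$. Solving this recurrence gives $g_{j\pm a}=g_j\cos(a\vartheta)$ for $a\le r+1$ and some complex $\vartheta$. Since $\|g\|^2=g_j$ and $\max\{|\cos x|,|\cos2x|\}\ge1/2$ for all complex $x$,
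$$\|g\|^2\le\Big(\sum_{|a|\le r+1}|\cos(a\vartheta)|^2\Big)^{-1}\le C/\rho .$$

Extend $(\Delta_t)$ by zero and convolve it with the Fourier coefficients of $\hat h$ to obtain $(h_t)$. By Parseval's identity, the sum in (A.1) is at most $CT/\rho$. The coefficients are summable, so resetting $h_{-1}$ to zero changes the sum by $O_\rho(1)$. ∎

## B Proof of Lemma 4

Write $\theta_{(b+1)}=W^p\theta_{(b)}+g_b$. Here $g_b=pP_px_{(b)}+\sigma N_b$, where $x_{(b)}$ is the update in block $b$. The $N_b$ are independent centered Gaussians with covariance $\Sigma=\sum_{t=1}^pW^{2t}$. With $E_h=(W^p-I)W^{p(h-1)}$,
$$\theta_{(b+1)}-\theta_{(b)}=g_b+\sum_{h=1}^bE_hg_{b-h}+E_{b+1}\theta_{(0)}.$$
The matrices $E_h$ annihilate $\mathbf 1$ and decay geometrically in $h$. We treat the three contributions to $Y$ in turn.

*Initial state.* The component of $\theta_{(0)}$ orthogonal to $\mathbf 1$ is $O(\sigma)$ in $L^2$, since the updates are bounded and $W$ is fixed. It contributes $O_{\mathbb P}(M^{-1/2})$.

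*Updates.* Unless $(a',h)=(a,0)$, the average $M^{-1}\sum_b\omega_b^a\omega_{b-h}^{a'}$ has $L^2$ norm at most $M^{-1/2}$. Since $A\sqrt{pM}/\sigma\to\sqrt\tau$, only the stated signal term remains.

*Noise.* Call this contribution $\xi$. Given the signs, it is Gaussian, and the covariance between labels $a,a'$ is
$$\frac1{pM}\sum_{b,b'}\omega_b^a\omega_{b'}^{a'}\Gamma_{bb'},$$
where $\Gamma_{bb'}$ decays geometrically in $|b-b'|$. Because $p$ is even, $0\preceq W^p\preceq I$, and so
$$\Gamma_{bb}\to\Gamma=\Sigma\Big(I+\sum_{h\ge1}E_h^2\Big),\qquad \Sigma\preceq\Gamma\preceq2\Sigma .$$
The terms with $(a,b)\ne(a',b')$ contribute $O(M^{-1/2})$ in $L^2$. Hence the conditional covariance tends in probability to $1_{a=a'}\Gamma/p$.

It remains to bound $v_t=(W^{2t})_{kk}\le1$, for which we use the standard argument of Nash. The probability vector $f=W^te_k$ satisfies $\max f\ge\|f\|^2=v_t$, and at most $2/v_t$ of its entries are at least $v_t/2$. If $v_t>2/n$, then $f$ drops by at least $v_t/2$ along some path with at most $2/v_t$ edges. By Cauchy–Schwarz,
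$$v_t-v_{t+1}=f^\top(I-W^2)f\ge2w\,f^\top(I-W)f\ge w^2v_t^3/4 .$$
In that case $v_{t+1}^{-2}\ge v_t^{-2}+w^2/2$. As $v_t$ is nonincreasing, $v_t\le2/n+\sqrt2/(w\sqrt t)$. Substituting in $\Gamma_{kk}/p\le\frac2p\sum_{t=1}^pv_t$ completes the proof. ∎

## C Proof of Thm. 6

**Lemma C.1.** *Let $W$ be $\beta$-diffusive at $j$, and suppose $j$ holds a sign. Stages of total budget at most $\tau$ deliver it to all nodes with failure probability at most $Ce^{-c\tau}$, for all large $T$.*

*Proof.* We may assume $\tau\ge1$. All nodes use the same label. A node that already holds a sign takes it as $X_l$, and the others take $X_l=0$.

Stage 0 has $p=2$ and budget $\tau/2$. Every $k\in B_2\setminus\{j\}$ adopts the sign of $Y_k$. Since $(P_2)_{kj}\ge w^2/2$ and $|B_2|\le w^{-2}$, Lemma 4 bounds the probability of any error by $Ce^{-c\tau}+o(1)$.

For $s=1,2,\dots$, put $r=2^s$ and stop if $B_r=[n]$. Otherwise $r<n$, and we run a stage with $p=r^2$ and budget $\tau_s=\tau2^{-s/2}/5$. Every $k\in B_{2r}\setminus B_r$ adopts the sign of $Y_k$. These budgets sum to less than $\tau/2$.

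If there has been no earlier error, the signal at $k$ has the correct sign and size at least $\beta\sqrt{\tau_s}$. The limiting noise variance is at most $10/(wr)$. Thus $k$ errs with probability at most
$$\exp\big(-\beta^2w\tau2^{s/2}/100\big)+o(1).$$
Summing Definition 5 over $k\in B_{2r}$ and using double stochasticity gives $\beta|B_{2r}|\le|B_r|$. Hence $|B_{2r}|\le w^{-2}\beta^{-s}$. The total failure probability is at most
$$Ce^{-c\tau}+w^{-2}\sum_{s\ge1}\beta^{-s}\exp\big(-\beta^2w\tau2^{s/2}/100\big)+o(1).$$
This has the required form for large $T$. ∎

For Theorem 6, let $j$ hold $+1$ under $D$ and $-1$ under $D'$. Apply the lemma with $A=1/2$ and $\tau=\mu^2/4$. Only the rule of $j$ depends on the data, and its two versions differ by at most one. The bound on $\varepsilon$ follows from (2.1). ∎

## D Proof of Thm. 7

Fix a small $\gamma>0$ and let $F=I-(I-W^2)^\ell$. If the side length exceeds $2\ell$, then $F_{jj}$ equals its value on $\mathbb Z^d$. That value tends to one as $\ell\to\infty$, because the symbol $(1+2\sum_a\cos\vartheta_a)/(2d+1)$ is nonzero almost everywhere. Choose $\ell$, and then $n_0$, so that $F_{jj}\ge1-\gamma$.

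During the first $T_1=\lceil(1-\gamma)T\rceil$ rounds, let $x_t=(-1)^te_j$ under $D$ and $x_t=0$ under $D'$. Each node stores its entries of
$$Y=\frac1{\sigma\sqrt{T_1}}\sum_{t<T_1}(-1)^t\theta_{t+1},\qquad Y'=\frac1{\sigma\sqrt{T_1}}\sum_{t<T_1}(-1)^t\theta_t .$$
Partial sums of $\sum_p(-1)^pW^{p+1}$ have norm at most $1/w$. These entries are therefore Gaussian, with means bounded by $\mu/w$ and standard deviations bounded by $1/w$. Moreover,
$$Y-WY'=Wz,\qquad z=\frac1{\sigma\sqrt{T_1}}\sum_{t<T_1}(-1)^t(x_t+u_t).$$

Set $Z=e_j^\top Fz/\|Fe_j\|$. It is Gaussian with variance one, and its mean under $D'$ is zero. Since $F^2\preceq F$, its mean under $D$ is at least $\sqrt{T_1F_{jj}}/\sigma\ge(1-\gamma)\mu$. The event $E=\{Z\ge\varepsilon/\mu+\mu/2\}$ thus satisfies
$$\mathbb P_D(E)-e^\varepsilon\mathbb P_{D'}(E)\ge\delta_\mu(\varepsilon)-\gamma\mu .$$

The polynomial $F$ has degree $2\ell$ and no constant term. Hence $Z$ is a linear combination of the numbers stored in $B_{2\ell}$, with coefficients bounded independently of $n$. Truncate and round these numbers. A number of bits independent of $n$ and $T$ then determines $1_E$, except with probability $\gamma$ under either dataset.

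The remaining rounds, with amplitude $R_0$, provide budget at least $\gamma R_0^2\mu^2/2$. Send the bits to $j$ one at a time and one edge at a time, using stages with $p=2$ and a single sender. Then broadcast the estimate of $1_E$ by Lemma C.1. The number of single-edge stages is bounded independently of $n$. A large enough $R_0$, also independent of $n$, therefore makes the probability of any transmission error at most $\gamma$. The rules in these rounds do not depend on the data.

After fixing the public signs, the two failure probabilities sum to at most $4\gamma$. Every observer therefore forces $\delta\ge\delta_\mu(\varepsilon)-\gamma\mu-4\gamma e^\varepsilon$. Taking $\gamma$ small proves the claim. ∎

## E Proof of Thm. 8

We use positivity of the information velocity (Rajagopalan and Schulman, 1994; Ling and Scarlett, 2021), in the following form. A bit can be relayed across a line of $\rho$ independent binary symmetric channels with crossover probability $1/100$, each used once per time slot, in $O(\rho)$ slots with both error probabilities at most $1/5$. Repetition and majority voting reduce the errors to $\eta/4$ in $O(\rho\ln(1/\eta))$ slots.

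Give the nodes of a shortest path from $j$ to $i$ distinct labels, and keep all other updates at zero. Simulate each slot by a stage with $A=1/2$ and $p=2$. Each sender takes $X_l=\pm1$, and its successor $k$ reads the sign of $Y_k^{a(l)}$.

Since $(P_2)_{kl}\ge w/2$, Lemma 4 shows that the links converge to independent binary symmetric channels. A budget depending only on $w$ makes each crossover probability at most $1/100$, and additional public random flips make it exactly $1/100$ in the limit. The number of stages does not depend on $T$, so the simulated protocol has errors at most $\eta/4+o(1)$. Fixing the public randomness proves the theorem. ∎

## F Proof of Thm. 9

We track the information in the messages of every set $S\subseteq[n]$. For a set function $H$, write $\nabla_lH(S)=H(S\cup\bar N_l)-H(S)$. We bound the growth of information by these differences and compare it with an explicit potential.

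### F.1 The Potential

By Lemma 2 we may assume that $\rho$ exceeds a large constant. We may also assume that some node is at distance at least $\rho$ from $j$. Put $J=\mathbf 1\mathbf 1^\top/n$ and $Q_p=W^p-J$, so that $\|Q_p\|\le\lambda^p$ for $p\ge0$.

For $t<\rho$, the matrix $W^t$ has a zero entry, and the probability vector $W^te_j$ is supported on $B_t$. Hence
$$1/n\le\lambda^t,\qquad 1/|B_t|\le\|W^te_j\|^2\le1/n+\lambda^{2t}\le2\lambda^t. \tag{F.1}$$
In particular, we may assume $n\ge2/w$. Choose $r=\lfloor c_0\rho\rfloor\le\rho-2$, with $c_0>0$ so small that
$$|B_{r+1}|\le w^{-r-1}\le\lambda^{-(\rho-2)/2}\le\sqrt n. \tag{F.2}$$

Let $U=B_r$, let $I_U$ be the coordinate projection onto $U$, and let $\bar A_{kl}=1_{l\in\bar N_k}$. With absolute values taken entrywise, define
$$K=\sum_{p\ge0}(p+1)|Q_p|\bar AI_U,\qquad \Omega=\operatorname{diag}\big(e^{\kappa\min\{\operatorname{dist}(j,k),r\}}\big)_k,\qquad\kappa=\tfrac18\ln(1/\lambda).$$
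We claim that
$$\|K\|\le C,\qquad\|\Omega K\Omega^{-1}\|\le C. \tag{F.3}$$

Put $p_0=\ln n/\ln(1/\lambda)\ge r$, so that $I\preceq\Omega\preceq n^{1/8}I$. For $p\le p_0$, use the entrywise bounds $|Q_p|\le W^p+J$ and $\Omega W^p\Omega^{-1}\le e^{\kappa p}W^p$. Together with $\|JI_{B_{r+1}}\|\le n^{-1/4}$, they give
$$\big\|\Omega|Q_p|I_{B_{r+1}}\Omega^{-1}\big\|\le e^{\kappa p}(\lambda^p+n^{-1/4})+n^{-1/8}\le3\lambda^{p/8}.$$
For $p>p_0$, the Frobenius norm bounds the same quantity by $n^{3/8}\lambda^p\le\lambda^{5p/8}$. Both estimates also hold without $\Omega$. Finally, $\bar AI_U=I_{B_{r+1}}\bar AI_U$, and both $\|\bar A\|$ and $\|\Omega\bar A\Omega^{-1}\|$ are at most $e^\kappa/w$. Summing over $p$ proves (F.3).

Choose a constant $C_0\ge2\|\Omega K\bar A\Omega^{-1}\|$ and set
$$\varphi=\sum_{q\ge0}(K\bar A/C_0)^q(e_j+\mathbf 1/n),\qquad\psi=\bar A\varphi.$$
These vectors are positive, $\psi_j\ge1$, and $K\psi\le C_0\varphi$ entrywise. Also $\|\Omega\varphi\|+\|\Omega\psi\|\le C$, so their restrictions to $U^c$ have norm at most $Ce^{-\kappa r}$.

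For $S\subseteq[n]$, put $s=|S^c|$ and define the potential
$$\Psi(S)=\sum_{k\in S}\varphi_k^2+e^{-2\kappa r}+\frac{|U|}{1+s}.$$
Define rates $a_l(S)=1$ for $l\notin U$, and
$$a_l(S)=\min\Big\{1,\ \frac{|U|}{1+s}+\frac1{\psi_l}\sum_{k\in S\cup U^c}(K\psi)_kK_{kl}\Big\}\qquad(l\in U).$$
Then
$$\sum_la_l(S)\psi_l^2\le\frac{|U|}{1+s}\|\psi\|^2+\sum_{k\in S\cup U^c}(K\psi)_k^2+\sum_{l\notin U}\psi_l^2\le C\Psi(S).$$

Adding $\bar N_l$ to $S$ raises the first term of $\Psi$ by at most $\psi_l^2$. It raises the last term by at most $C|U|/(1+s)^2$, and does so for at most $s/w$ indices $l$. Since $a_l\le1$ and $\psi_j\ge1$, there is a constant $C_1$ with
$$\sum_la_l(S)\nabla_l\Psi(S)\le C_1\Psi(S),\qquad a_j(S)\le C_1\Psi(S). \tag{F.4}$$

### F.2 Two Gaussian Estimates

Norms of random variables below are $L^2$ norms.

**Lemma F.1.** *Let $z$ be standard Gaussian on a Euclidean space $\mathcal E$. Let $\Pi$ be an orthogonal projection and let $M_k$ be linear maps with $\|\Pi v\|^2\le\sum_k\|M_kv\|^2$ for all $v$. Suppose each $f_l\in L^2$ is centered and depends only on the projection of $z$ onto a subspace $\mathcal V_l$. Then*
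$$\Big\|\mathbb E\Big[\sum_lf_l\,\Big|\,\Pi z\Big]\Big\|^2\le\sum_k\Big(\sum_l\big\|M_k|_{\mathcal V_l}\big\|\,\|f_l\|\Big)^2.$$

*Proof.* The Hermite expansion identifies a centered $f$ isometrically with a sequence of symmetric tensors $f^{(q)}\in\mathcal E^{\otimes q}$, $q\ge1$. Conditioning on $\Pi z$ acts as $\Pi^{\otimes q}$. Define seminorms by $|f|_k^2=\sum_q\|(M_k\otimes I)f^{(q)}\|^2$, with $M_k$ acting on the first factor. Then
$$\|\mathbb E[f\mid\Pi z]\|^2\le\sum_q\|(\Pi\otimes I)f^{(q)}\|^2\le\sum_k|f|_k^2.$$
Since $f_l^{(q)}\in\mathcal V_l^{\otimes q}$, we have $|f_l|_k\le\|M_k|_{\mathcal V_l}\|\,\|f_l\|$. Apply the triangle inequality to each seminorm. ∎

Now consider a block of $L$ rounds driven only by noise. Let $m_t=Wm_{t-1}+z_t$ for $0\le t<L$, with $m_{-1}$ fixed and independent $z_t\sim\mathcal N(0,I_n)$. Let $\bar z_t$ be the average of the entries of $z_t$. Let $\mathcal G_S$ be generated by all $\bar z_t$, all messages of $S$, and the whole final vector $m_{L-1}$.

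**Lemma F.2.** *Let $f_l=\sum_{t<L}\chi_t^lz_t^l$, where $\chi_t^l$ is a function of the messages of $\bar N_l$ before time $t$, and $|\chi_t^l|\le\alpha_l\le3R$. Then*
$$\Big\|\mathbb E\Big[\sum_lf_l\,\Big|\,\mathcal G_S\Big]\Big\|^2\le CL\sum_la_l(S)\alpha_l^2+o(L).$$
*For fixed $W$ and $R$, the remainder is uniform in $S$, $\chi$ and $m_{-1}$.*

*Proof.* **Reductions.** The $f_l$ are orthogonal, and $\|f_l\|^2\le L\alpha_l^2$. This handles all indices with $a_l(S)=1$. At the cost of a factor two, we may therefore assume $\alpha_l=0$ for these indices. Then $\alpha$ is supported on $U$, and we may assume $s\ge1$.

Discard the terms with $t\ge L'=L-\lceil\sqrt L\rceil$, whose sum has squared norm $o(L)$. Next, replace $z_t^l$ by $z_t^l-\bar z_t$ in $f_l$. The sum of the removed terms has squared norm at most
$$\frac Ln\Big(\sum_l\alpha_l\Big)^2\le\frac{2L|U|}{1+s}\|\alpha\|^2.$$
The modified $f_l$ still satisfy $\|f_l\|^2\le L\alpha_l^2$, and they are centered given the entire sequence $\bar z$.

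Condition on $\bar z$. The remaining noise is standard Gaussian on the space $\mathcal E$ of arrays that sum to zero over nodes at each time. For an array $v$, define $y=Gv$ by
$$y_t=(W-J)y_{t-1}+v_t,\qquad y_{-1}=0.$$
Then $G\mathcal E=\mathcal E$ and $\|G^{-1}\|\le2$. Up to known shifts, the messages are $G$ applied to the remaining noise.

**The observed subspace.** Let $\Pi$ be the orthogonal projection in $\mathcal E$ corresponding to $\mathcal G_S$. Then $\|\Pi v\|$ is the least norm of a vector in $\mathcal E$ that gives the same observations as $v$.

Given $y=Gv$, replace the entries in $S^c$ by their average at each time $t<L-1$. The result $y'$ lies in $\mathcal E$ and has the same observed entries, so $\|\Pi v\|\le\|G^{-1}y'\|\le2\|y'\|$. Writing $y^k$ for the time series at node $k$, we also have
$$\Big\|\sum_{k\in S^c}y^k\Big\|^2\le2|U|\sum_{k\in U}\|y^k\|^2+2s\sum_{k\notin U}\|y^k\|^2.$$
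It follows that
$$\|\Pi v\|^2\le12\sum_{k\in S\cup U^c}\|y^k\|^2+\frac{8|U|}s\sum_k\|y^k\|^2+4\|y_{L-1}\|^2. \tag{F.5}$$

**The local subspaces.** For $l\in U$, the function $f_l$ depends only on the subspace $\mathcal V_l$ of vectors $v=G^\top(I-J)g$, where $g$ is supported on the nodes $\bar N_l$ and the times $t<L'$. Since $|\bar N_l|\le n/2$, we have $\|v\|\ge\|g\|/4$.

Let $\mathsf S$ be the time shift, which has norm at most one. Then
$$y=Gv=\sum_{p,p'\ge0}\big(\mathsf S^p(\mathsf S^\top)^{p'}\otimes Q_{p+p'}\big)g,$$
and hence $\|y^k\|\le4K_{kl}\|v\|$. Also $v$ vanishes at times $t\ge L'$, so $\|y_{L-1}\|\le C\lambda^{\sqrt L}\|v\|$.

Apply Lemma F.1 with (F.5), and average over $\bar z$ using Minkowski's inequality. With $\|K\|\le C$, this gives the bound
$$CL\Big(\sum_{k\in S\cup U^c}(K\alpha)_k^2+\frac{|U|}{1+s}\|\alpha\|^2\Big)+o(L).$$
Finally, $(K\alpha)_k^2\le(K\psi)_k\sum_lK_{kl}\alpha_l^2/\psi_l$ by Cauchy–Schwarz. The definition of $a_l(S)$ completes the proof. ∎

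### F.3 The Entropy Recursion

Divide the messages by $\sigma$ and put $z_t=(x_t+u_t)/\sigma$. Split time into blocks of length $L$, padding the last block with zero updates. After $b$ blocks, let $O_b(S)$ consist of all averages $\bar z_t$, all messages of $S$, and the full message vector at the end of each block. Let $H_b(S)$ be the relative entropy between its laws under $D$ and $D'$. Thus $H_0=0$.

Given the full history, the next block of $z$ has density
$$\exp\Big(\sigma^{-1}\sum_{t,l}x_t^lz_t^l-\tfrac12\sigma^{-2}\sum_{t,l}(x_t^l)^2\Big)$$
relative to standard Gaussian measure. This equals $1+\sigma^{-1}\sum x_t^lz_t^l+O(\sigma^{-2})$ in every fixed moment, and its negative moments are bounded. These estimates depend on $n,L,R$, but they are uniform over rules and histories because $|x_t^l|\le R$.

Fix a value $o$ of $O_b(S)$. The two conditional densities $\pi,\pi'$ of the next observation are obtained by averaging over the hidden history and then conditioning on $\mathcal G_S$. By Jensen's inequality they inherit the preceding estimates. Hölder's inequality gives
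$$\mathrm{KL}(\pi\|\pi')\le\mathbb E\frac{(\pi-\pi')^2}{\pi'}=\sigma^{-2}\Big\|\mathbb E\Big[\sum_{t,l}\chi_t^lz_t^l\,\Big|\,\mathcal G_S\Big]\Big\|^2+O(\sigma^{-3}),$$
with expectations under standard Gaussian measure.

Here $\chi_t^l$ is the difference between two averages of the rule of node $l$. Each is taken over the pre-block messages of $\bar N_l$ given $o$, one under $D$ and one under $D'$. The within-block messages are held fixed as arguments. Let $d_l(o)$ be the total variation distance between these two conditional laws. Then
$$|\chi_t^l|\le2Rd_l(o)+1_{l=j},\qquad\mathbb E_D\,d_l^2\le\tfrac12\nabla_lH_b(S),$$
where the second bound follows from Pinsker's inequality and the chain rule.

Apply Lemma F.2 for each $o$ and average under $D$. With $h=CR^2L/\sigma^2$, we obtain
$$H_{b+1}(S)\le H_b(S)+h\sum_la_l(S)\nabla_lH_b(S)+hR^{-2}a_j(S)+\mathrm{err},$$
where $\mathrm{err}=o(L)/\sigma^2+O(\sigma^{-3})$ uniformly in $S$ and $b$.

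For large $T$ we have $hn\le1$, so the right side is nondecreasing in every value of $H_b$. Induction using (F.4) gives
$$H_b(S)\le R^{-2}\big((1+C_1h)^b-1\big)\Psi(S)+b\,\mathrm{err}.$$
Take $b=\lceil T/L\rceil$, let $T\to\infty$, and then let $L\to\infty$. The term $b\,\mathrm{err}$ vanishes. By data processing, the messages of $S$ have asymptotic relative entropy at most $C\mu^2e^{CR^2\mu^2}\Psi(S)$, uniformly over the rules.

The view in Theorem 9 is a function of the messages of $S=B_{\rho-2}^c\subseteq U^c$. By (F.1) and (F.2),
$$\Psi(S)\le Ce^{-2\kappa r}+2\lambda^{(\rho-2)/2}\le Ce^{-c\rho}.$$
This proves the theorem. ∎
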